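\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand{\IS}{\mathbb{S}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\ml}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oph}{\operatorname{Op}_\hbar}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\II}{\ml{I}^{(2)}}

\begin{document}

\title[Quantum limits and observability on $\IS^d$]{Quantum limits and observability on $\IS^d$:\\ the critical regularity of the potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the round sphere $\IS^d$, $d\geq2$, every average of great circles is a quantum limit of the Laplacian, and eigenfunctions cannot be observed from an open set whose closure misses a great circle. We find the H\"older exponents above which these two properties, for $-\Delta+V$, force $V$ to be constant. The first property fails for every non-constant $V\in\ml{C}^\alpha$ with $\alpha>1$, and it holds for a generic odd potential when $\alpha<1$. The second fails for every non-constant $V\in\ml{C}^2$, and it holds for a generic odd potential when $\alpha<2$. Genericity is in the sense of Baire, in the closure of the smooth odd functions in $\ml{C}^\alpha$. For the first property, the exponent $\alpha=1$ is left open.
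\end{abstract}

\maketitle

\section{Introduction}

Fix $d\geq2$ and a continuous real function $V$ on the round sphere $\IS^d\subset\IR^{d+1}$. We study the solutions of
\begin{equation}\label{e:eig}
H_Vu:=(-\Delta+V)u=\lambda u,\qquad\|u\|_{L^2(\IS^d)}=1,
\end{equation}
as $\lambda\to\infty$. If $V$ is constant they are spherical harmonics, and the large multiplicities allow them to concentrate in every way that is compatible with the geodesic flow. We ask whether a non-constant potential can leave them this freedom.

\subsection{Observability}
Let $\omega\subset\IS^d$ be open. The Schr\"odinger equation is observable from $\omega$ in time $T$ if
\begin{equation}\label{e:obs-evol}
\|u_0\|_{L^2}^2\leq C\int_0^T\|e^{-itH_V}u_0\|^2_{L^2(\omega)}dt\qquad\text{for all }u_0\in L^2(\IS^d).
\end{equation}
The stationary version of this estimate is
\begin{equation}\label{e:obs-eig}
\inf\left\{\|u\|_{L^2(\omega)}:\ u\text{ solves \eqref{e:eig} for some }\lambda\right\}>0.
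\end{equation}
For smooth $V$, both hold when $\omega$ meets every great circle~\cite{Le92}, and \eqref{e:obs-evol} fails when $\overline\omega$ misses one~\cite{MR16}. Constant potentials have the corresponding stationary property:
\begin{itemize}
\item[(O)] \emph{the estimate \eqref{e:obs-eig} fails whenever $\overline\omega$ misses a great circle.}
\end{itemize}
Maci\`a and Rivi\`ere~\cite{MR17} gave smooth potentials on $\IS^2$ for which (O) is false, so that \eqref{e:obs-eig} is strictly weaker than \eqref{e:obs-evol}.

\subsection{Quantum limits}
Let $G$ be the manifold of oriented great circles. For $\gamma\in G$, let $-\gamma$ be the reversed circle and $\delta_\gamma$ the uniform probability measure on $\gamma$. Denote by $\ml{N}$ the set of measures $\int_G\delta_\gamma\,\mu(d\gamma)$, where $\mu$ is a probability measure on $G$. The set $\ml{N}(\infty)$ of \emph{quantum limits} consists of the weak limits of $|u|^2dx$ along solutions of \eqref{e:eig} with $\lambda\to\infty$. It is a closed subset of $\ml{N}$. Jakobson and Zelditch~\cite{JZ99} proved that constant potentials satisfy
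\begin{itemize}
\item[(Q)] $\ml{N}(\infty)=\ml{N}$.
\end{itemize}
Note that (Q) implies (O). For other geometries, see~\cite{Ma08,HPT}.

Whether (Q) survives the addition of a potential is asked in~\cite{MR17}, where the operator is normalized as $-\frac12\Delta+V$. The answer given there, following~\cite{MR16}, is negative for smooth $V$ if one of two functions on $G$ is non-constant. The first is the Radon transform $\ml{I}(V)(\gamma)=\int V\,d\delta_\gamma$. It is constant exactly when $V$ is a constant plus an odd function, by Funk's theorem applied on each great $2$-sphere. In that case a second order average $\II(V)$ takes its place.

Here we show that (Q) and (O) both characterize constant potentials once $V$ is regular enough, and we find the critical exponents. They are $1$ for (Q) and $2$ for (O), in every dimension.

\section{Statement of the main results}

All potentials are real, and $d\geq2$ is arbitrary. We write $\ml{C}^\alpha$ for the H\"older spaces, with the usual meaning for integer $\alpha$. Let $\ml{X}^\alpha$ be the closure in $\ml{C}^\alpha(\IS^d)$ of the smooth odd functions. A \emph{generic} element of this Banach space means any element of a suitable dense $G_\delta$ set. In particular, generic potentials can be non-constant and arbitrarily small.

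The semiclassical measures of $H_V$ are invariant under the geodesic flow, so we regard them as probability measures on $G$ (see paragraph~\ref{ss:measures}). They form a closed set $\ml{M}(\infty)$, whose image under $\mu\mapsto\int\delta_\gamma\,\mu(d\gamma)$ is $\ml{N}(\infty)$. A measure on $G$ is \emph{reversible} if it is invariant under $\gamma\mapsto-\gamma$.

\subsection{Description of $\ml{N}(\infty)$}

\begin{theo}\label{t:limits}
\emph{(a)} Let $\alpha>1$ and let $V\in\ml{C}^\alpha(\IS^d)$ be non-constant. There is a non-constant continuous function $\Phi$ on $G$ such that each $\mu\in\ml{M}(\infty)$ is carried by a level set of $\Phi$. The Liouville measure is not in $\ml{M}(\infty)$, and $\ml{N}(\infty)\neq\ml{N}$.

\emph{(b)} Let $0\leq\alpha<1$. For generic $V\in\ml{X}^\alpha$, every reversible probability measure on $G$ belongs to $\ml{M}(\infty)$. In particular $\ml{N}(\infty)=\ml{N}$.
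\end{theo}

So above the exponent $1$, a non-constant potential has no sequence of eigenfunctions that equidistributes in phase space. Below it, a single non-constant potential can have all the quantum limits of the free Laplacian.

\subsection{Observability of eigenfunctions}

\begin{theo}\label{t:obs}
\emph{(a)} Let $V\in\ml{C}^2(\IS^d)$ be non-constant. There is a great circle $\gamma$ such that, for all small $\eps>0$, the set $\omega=\{x:\dist(x,\gamma)>\eps\}$ satisfies \eqref{e:obs-eig}, while \eqref{e:obs-evol} fails for every $T$.

\emph{(b)} Let $0\leq\alpha<2$. For generic $V\in\ml{X}^\alpha$, one has $\delta_\gamma\in\ml{N}(\infty)$ for every $\gamma\in G$. In particular \emph{(O)} holds.
\end{theo}

The two theorems reveal an intermediate regime. For $1<\alpha<2$ and generic $V\in\ml{X}^\alpha$, every $\delta_\gamma$ is a quantum limit, but some averages of two of them are not.

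\subsection{The second order average and the eigenvalue clusters}
Let $V\in\ml{C}^1$ be odd, and parametrize $\gamma\in G$ by arc length. Let $g_V(t)\in\IR^{d+1}$ be the component of $\nabla V(\gamma(t))$ orthogonal to the plane of $\gamma$. This function is $\pi$-periodic. With $\hat g_V(m)=\frac1{2\pi}\int_0^{2\pi}g_V(t)e^{-imt}dt$, we set
\begin{equation}\label{e:I2}
\II(V,W)(\gamma)=\ml{I}(VW)(\gamma)+\sum_{m\in2\IZ}\frac{\hat g_V(m)\cdot\overline{\hat g_W(m)}}{m^2-1},\qquad\II(V)=\II(V,V).
\end{equation}
This is a rewriting of the second order average of~\cite{MR17}; see \eqref{e:bracket}. It is unchanged by $\gamma\mapsto-\gamma$. The \emph{$k$-th cluster} of $H_V$ is the set of its eigenvalues within distance $\|V\|_\infty$ of $k(k+d-1)$.

\begin{theo}\label{t:average}
If $V\in\ml{C}^1(\IS^d)$ is odd and non-zero, then $\min\II(V)\leq0<\max\II(V)$. If moreover $V\in\ml{C}^\alpha$ with $\alpha>1$, the diameter of the $k$-th cluster is
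$$\frac1{4k^2}\left(\max\II(V)-\min\II(V)+o(1)\right).$$
\end{theo}

Hence the non-degeneracy assumption in the description of quantum limits in~\cite{MR17} holds for every non-constant smooth potential.

\subsection{Earlier work, methods and limitations}
The averaging method is due to Weinstein~\cite{We77}. Its second order version for smooth odd potentials is due to Guillemin~\cite{Gu78} and Uribe~\cite{Ur85}. That the eigenvalue shifts then have order $k^{-2}$, and no smaller, goes back to Guillemin and to Widom~\cite{Wi79}. On $\IS^2$ the function $\II(V)$ has mean zero, so this already amounts to its being non-constant, and we claim no novelty for that fact when $d=2$ and $V$ is smooth. Singular perturbations of the Laplacian on spheres, carried by points or by a great circle, are studied by Verdasco~\cite{Ve1,Ve2}.

Parts (a) are proved in Section~\ref{s:averaging}. They rest on a degree argument for $\II(V)$ and on a bound that extends second order averaging to rough potentials. For Theorem~\ref{t:limits}(b), we add in Section~\ref{s:prescribe} an odd potential that oscillates at frequency of order $k$, in the spirit of von Neumann and Wigner. By parity it has no first order effect. Its interaction with $V$ couples prescribed families of geodesics and dominates the $k$-th cluster, whose top eigenfunction we identify by a Perron--Frobenius type inequality. Theorem~\ref{t:obs}(b) is proved in Section~\ref{s:circle} by following eigenvalues along a family of potentials, an idea we take from Hassell~\cite{Ha10}.

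We do not decide whether (Q) can hold for a non-constant Lipschitz or $\ml{C}^1$ potential, and we do not treat Zoll metrics other than the round one.

\section{Semiclassical measures and averaging for rough potentials}\label{s:averaging}

\subsection{Semiclassical measures}\label{ss:measures}
Let $\ml{H}_k$ be the space of spherical harmonics of degree $k$, and $\Pi_k$ the projector onto it. The operator $A=(-\Delta+(d-1)^2/4)^{1/2}$ acts on $\ml{H}_k$ as
$$\kappa:=k+\tfrac{d-1}2,\qquad\text{and we set}\qquad\hbar=\kappa^{-1},\quad E_k=k(k+d-1).$$
We write $\Psi^m$ for the classical pseudodifferential operators of order $m$, $\sigma(P)$ for the principal symbol, and $\varphi^s$ for the Hamiltonian flow of $|\xi|$. We refer to~\cite{Zw12} for the calculus. The notation $\ml{I}$ also denotes the average of a function on $S^*\IS^d$ along $\varphi^s$.

A sequence of unit vectors $u_n\rightharpoonup0$ has \emph{semiclassical measure} $\mu$ if $\la Pu_n,u_n\ra\to\int_{S^*\IS^d}\sigma(P)d\mu$ for all $P\in\Psi^0$. Put $P(s)=e^{isA}Pe^{-isA}$. By Egorov's theorem, $\overline P=\frac1{2\pi}\int_0^{2\pi}P(s)ds$ belongs to $\Psi^0$ and has principal symbol $\ml{I}(\sigma(P))$. It commutes with $A$, and $\overline P\,\Pi_k=\Pi_kP\Pi_k$. Thus the semiclassical measures of sequences $v_k\in\ml{H}_k$ are invariant under $\varphi^s$. Here and below, $k$ may be restricted to a subsequence. The Dirac mass at $\gamma\in G$ is obtained from the normalized harmonics $c_k(x\cdot(\gamma(0)+i\dot\gamma(0)))^k$, which we call the beams on $\gamma$.

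We say that self-adjoint operators $B_k$ on $\ml{H}_k$ \emph{have symbol} $\Phi\in\ml{C}^0(G)$ if, for every $\eps>0$, there is a self-adjoint $P\in\Psi^0$ with
$$\|\ml{I}(\sigma(P))-\Phi\|_\infty\leq\eps,\qquad\limsup_k\|B_k-\Pi_kP\Pi_k\|\leq\eps.$$
If unit vectors $v_k\in\ml{H}_k$ have semiclassical measure $\mu$, it follows that
\begin{equation}\label{e:symbol}
\la B_kv_k,v_k\ra\to\int_G\Phi\,d\mu,\qquad\|(B_k-E)v_k\|^2\to\int_G|\Phi-E|^2d\mu\quad(E\in\IR).
\end{equation}
Testing on beams, we see that the extreme eigenvalues of $B_k$ tend to $\min\Phi$ and $\max\Phi$. For continuous $V$, the operators $\Pi_kV\Pi_k$ have symbol $\ml{I}(V)$.

\subsection{Reduction to one space of harmonics}
Let $R_k=\sum_{j\neq k}(E_j-E_k)^{-1}\Pi_j$, so that $\|R_k\|=O(k^{-1})$. For bounded odd $V$ and $W$, define on $\ml{H}_k$
$$B_k(V,W)=-2\kappa^2\,\Pi_k(VR_kW+WR_kV)\Pi_k,\qquad B_k(V)=B_k(V,V).$$
Clearly $\|B_k(V,W)\|\leq Ck\|V\|_\infty\|W\|_\infty$. Let $\ml{E}_k$ be the spectral subspace of the $k$-th cluster, and let $T_k$ be the restriction of $H_V-E_k$ to it. By the min-max principle, $\dim\ml{E}_k=\dim\ml{H}_k$ for large $k$.

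\begin{lemm}\label{l:reduction}
Let $u\in\ml{E}_k$ be a unit vector and $v=\Pi_ku$. Then
$$u-v=O(k^{-1}),\qquad\Pi_kT_ku=\Pi_kVv+O(k^{-1}).$$
If $V$ and $Y$ are bounded and odd, then
\begin{align}
4\kappa^2\Pi_kT_ku&=B_k(V)v+O(k^{-1}),\label{e:red1}\\
4\kappa^2\la T_ku,u\ra&=\la B_k(V)v,v\ra+O(k^{-1}),\label{e:red2}\\
2\kappa^2\la Yu,u\ra&=\la B_k(V,Y)v,v\ra+O(k^{-1}).\label{e:red3}
\end{align}
The constants depend only on bounds for $\|V\|_\infty$ and $\|Y\|_\infty$.
\end{lemm}

\begin{proof}
Put $w=u-v$. From $(-\Delta-E_k)u=T_ku-Vu$ we get $\Pi_kT_ku=\Pi_kVu$ and $w=R_k(T_ku-Vu)$. This proves the first assertion. Applied to $T_ku\in\ml{E}_k$, it also gives $\|(1-\Pi_k)T_ku\|\leq Ck^{-1}\|T_ku\|$.

If $V$ is odd, then $\Pi_kVv=0$. Hence $T_ku=O(k^{-1})$, $(1-\Pi_k)T_ku=O(k^{-2})$, and
$$w=-R_kVv+R_kVR_kVv+O(k^{-3}).$$
The first term has parity opposite to that of $v$, and the second has the same parity as $v$. Inserting this expansion in $\Pi_kT_ku=\Pi_kVw$ gives \eqref{e:red1}, and \eqref{e:red2} follows. Inserting it in $\la Yu,u\ra=2\operatorname{Re}\la Yv,w\ra+\la Yw,w\ra$ gives \eqref{e:red3}.
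\end{proof}

In particular $\Pi_k:\ml{E}_k\to\ml{H}_k$ is bijective for large $k$, with $\|v\|^2=1+O(k^{-2})$. By \eqref{e:red2}, for odd $V$ the extreme eigenvalues of $4\kappa^2T_k$ and of $B_k(V)$ differ by $O(k^{-1})$.

For odd $V$, introduce the skew-adjoint operator
$$F=\frac1{2i}\int_0^\pi V(s)\,ds,\qquad V(s)=e^{isA}Ve^{-isA}.$$
It satisfies $\Pi_jF\Pi_k=(j-k)^{-1}\Pi_jV\Pi_k$ for $j-k$ odd, and its other blocks vanish. With $m=j-k$ one has $(E_j-E_k)^{-1}=\frac1{2\kappa}\big(\frac1m-\frac1{2\kappa+m}\big)$. This yields the exact formula
\begin{equation}\label{e:exact}
B_k(V,W)=\kappa\,\Pi_k[F,W]\Pi_k+\Pi_k\Big(V\frac\kappa{\kappa+A}W+W\frac\kappa{\kappa+A}V\Big)\Pi_k.
\end{equation}
The last term has norm at most $2\|V\|_\infty\|W\|_\infty$.

\subsection{A commutator estimate}

\begin{lemm}\label{l:commutator}
Let $0<\beta<1$. For odd $V$ and $W$, uniformly in $k\geq1$,
$$\|B_k(V,W)\|\leq C_\beta\|V\|_{\ml{C}^1}\|W\|_{\ml{C}^{1+\beta}}.$$
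\end{lemm}

\begin{proof}
We first show that, for every bounded operator $Y$ on $L^2(\IS^d)$,
\begin{equation}\label{e:oplip}
\|[W,Y]\|\leq C\|W\|_{\ml{C}^{1+\beta}}\,M,\qquad M:=\max_j\|[x_j,Y]\|.
\end{equation}
Inequalities of this kind are known in greater generality~\cite{NP14}; here is a direct proof. Extend $W$ to $\IR^{d+1}$ and assume that the extension has norm $1$ in $\ml{C}^{1+\beta}$. It suffices to bound
$$\ml{R}(Y)=[W,Y]-\sum_j(\partial_jW)[x_j,Y].$$
This expression does not change if an affine function is subtracted from $W$. So if $q,q'$ are cubes of side $\delta$ at distance $O(\delta)$, then $\|\ml{R}(\mathbf 1_qY\mathbf 1_{q'})\|\leq C\delta^{1+\beta}\|\mathbf 1_qY\mathbf 1_{q'}\|$.

Let $Y_n$ be the sum of $\mathbf 1_qY\mathbf 1_{q'}$ over the pairs of dyadic cubes of side $2^{-n}$ whose closures meet. Then $Y_{-1}=Y$. Each cube has a bounded number of partners, so $\|\ml{R}(Y_n)\|\to0$. The difference $Y_{n-1}-Y_n$ is a similar sum, over cubes of side $\delta=2^{-n}$ at distance $O(\delta)$ that are separated by at least $\delta$ in some coordinate. If $x_j$ is the larger on $q$, then
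$$\mathbf 1_qY\mathbf 1_{q'}=\int_0^\infty e^{-tx_j}\mathbf 1_q[x_j,Y]\mathbf 1_{q'}e^{tx_j}dt,$$
which has norm at most $M/\delta$. The other case is symmetric. Thus $\|\ml{R}(Y_{n-1}-Y_n)\|\leq C2^{-n\beta}M$, and summation gives \eqref{e:oplip}.

Now let $X=\chi(\hbar A)$, where $\chi\in\ml{C}^\infty_c((0,\infty))$ equals $1$ near $1$. Let $P$ range over a bounded subset of $\Psi^0$. Then $X$, $PX$ and $XP$ are semiclassical pseudodifferential operators with compactly supported symbols. Their kernels are $O(\hbar^{-d}(1+\dist(x,y)/\hbar)^{-d-2})$. By Schur's test, their commutators with $V$ are $O(\hbar\|V\|_{\ml{C}^1})$. Therefore
$$[P,XVX]=V[P,X^2]+O(\hbar\|V\|_{\ml{C}^1})=O(\hbar\|V\|_{\ml{C}^1}).$$
Taking $P=x_j(-s)$, we see that $Y=XV(s)X$ satisfies $\|[x_j,Y]\|\leq C\hbar\|V\|_{\ml{C}^1}$ for $s\in[0,\pi]$. Since $X\Pi_k=\Pi_k$ and $[X,W]=O(\hbar\|W\|_{\ml{C}^1})$, we also have
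$$\Pi_k[V(s),W]\Pi_k=\Pi_k[Y,W]\Pi_k+O(\hbar\|V\|_\infty\|W\|_{\ml{C}^1}).$$
Apply \eqref{e:oplip}, integrate in $s$, and use \eqref{e:exact}.
\end{proof}

\begin{prop}\label{p:symbol}
If $V\in\ml{C}^1$ and $W\in\ml{C}^\alpha$, $\alpha>1$, are odd, then the operators $B_k(V,W)$ have symbol $\II(V,W)$.
\end{prop}

\begin{proof}
The form $\II$ is bounded on $\ml{C}^1\times\ml{C}^1$. By Lemma~\ref{l:commutator} with $1+\beta<\alpha$ and approximation, we may take $V$ and $W$ smooth. Then $F\in\Psi^0$. Since $[A,V]$ and $[A,W]$ are bounded, \eqref{e:exact} gives
$$B_k(V,W)=\Pi_k(A[F,W]+VW)\Pi_k+O(k^{-1}).$$
With the convention $\{f,g\}=\partial_\xi f\cdot\partial_xg-\partial_xf\cdot\partial_\xi g$, the symbol is thus
\begin{equation}\label{e:bracket}
\ml{I}(VW)-\frac12\int_0^\pi\ml{I}\big(\{V\circ\varphi^s,W\}\big)ds.
\end{equation}
The base point of $\varphi^s(x,\xi)$ is $x\cos s+\frac\xi{|\xi|}\sin s$. So at $(\gamma(t),\dot\gamma(t))$ the bracket equals $\sin s\;g_V(t+s)\cdot g_W(t)$. For even $m$ we have $-\frac12\int_0^\pi\sin s\,e^{ims}ds=(m^2-1)^{-1}$. Hence \eqref{e:bracket} equals \eqref{e:I2}.
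\end{proof}

\subsection{Proof of Theorem~\ref{t:average}}
Only the term $m=0$ in \eqref{e:I2} is negative when $W=V$, and we look for a circle on which it vanishes. Fix $x$ with $V(x)\neq0$. For a unit vector $\xi\perp x$, let $Z(\xi)$ be the value of $\hat g_V(0)$ on the great circle through $x$ with direction $\xi$. Then $Z$ is a continuous tangent vector field on a sphere of dimension $d-1\geq1$, and $Z(-\xi)=Z(\xi)$. If it had no zero, then $\xi\cos t+\frac{Z(\xi)}{|Z(\xi)|}\sin t$ would be a homotopy from the identity to an even map. This is impossible, because an even map has even degree. So $Z$ vanishes for some circle $\gamma$ through $x$, and
$$\II(V)(\gamma)\geq\ml{I}(V^2)(\gamma)>0.$$

Next we compute the mean of $\II(V)$ from \eqref{e:bracket}, which equals \eqref{e:I2} for $\ml{C}^1$ functions as well. Let $L$ be the normalized Liouville measure and $c(s)=\int V\,(V\circ\varphi^s)\,dL$. Integrating by parts in each fibre gives
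$$\int\{V\circ\varphi^s,V\}dL=(d-1)\int(V\circ\varphi^s)\,\xi\cdot\nabla V\,dL=-(d-1)c'(s).$$
As $c(\pi)=-c(0)$, the mean of $\II(V)$ is $(2-d)c(0)\leq0$. This proves the first assertion. The second follows from Proposition~\ref{p:symbol} and the remark after Lemma~\ref{l:reduction}. \qed

\subsection{Proof of Theorem~\ref{t:limits}(a)}
If $\ml{I}(V)$ is non-constant, set $\Phi=\ml{I}(V)$. Otherwise subtract a constant so that $V$ is odd, and set $\Phi=\II(V)$. By Theorem~\ref{t:average}, $\Phi$ is non-constant in both cases.

Let $u\in\ml{E}_k$ be an eigenfunction. By Lemma~\ref{l:reduction}, $\Pi_ku$ is an $O(k^{-1})$ quasimode of $\Pi_kV\Pi_k$ in the first case and of $B_k(V)$ in the second. These operators are uniformly bounded and have symbol $\Phi$. Passing to a subsequence along which the quasi-eigenvalue converges, we see from \eqref{e:symbol} that each $\mu\in\ml{M}(\infty)$ lives on a level set of $\Phi$. This excludes the Liouville measure.

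Finally choose $\gamma,\gamma'$ with $\Phi(\gamma)\neq\Phi(\gamma')$. A measure on $G$ whose image is $\frac12(\delta_\gamma+\delta_{\gamma'})$ must charge both $\{\pm\gamma\}$ and $\{\pm\gamma'\}$. Since $\Phi(-\gamma)=\Phi(\gamma)$, this element of $\ml{N}$ is not a quantum limit. \qed

\subsection{Proof of Theorem~\ref{t:obs}(a)}
Keep the same $\Phi$, which is now $\ml{C}^1$. Let $\ml{L}$ be a Killing field of $\IS^d$, acting also on $G$. Since $[\ml{L},H_V]=\ml{L}V$, every eigenfunction satisfies $\la(\ml{L}V)u,u\ra=0$. By covariance under rotations, $\ml{L}\Phi$ equals $\ml{I}(\ml{L}V)$ in the first case and $2\II(\ml{L}V,V)$ in the second. In the second case we use \eqref{e:red3} and Proposition~\ref{p:symbol} for the pair $(\ml{L}V,V)$. In both cases we obtain
\begin{equation}\label{e:killing}
\int_G\ml{L}\Phi\,d\mu=0\qquad\text{for all }\mu\in\ml{M}(\infty).
\end{equation}

Rotations act transitively on the connected manifold $G$. So we can choose $\ml{L}$ and $\gamma$ such that $\ml{L}\Phi>0$ near $\gamma$, and hence near $-\gamma$. For small $\eps$, we then have $\ml{L}\Phi>0$ on every great circle that avoids $\omega$. Suppose that $\|u_n\|_{L^2(\omega)}\to0$ along a sequence of solutions of \eqref{e:eig}. By unique continuation, the eigenvalues tend to infinity. Any semiclassical measure of the sequence is carried by circles that avoid $\omega$, which contradicts \eqref{e:killing}. This proves \eqref{e:obs-eig}.

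Let $v_k$ be the beams on $\gamma$, and put $c=\ml{I}(V)(\gamma)$ and $\tilde v_k=v_k-R_kVv_k$. By \eqref{e:symbol},
$$(H_V-E_k-c)\tilde v_k=(\Pi_kV\Pi_k-c)v_k+O(k^{-1})\longrightarrow0.$$
Since $\|\tilde v_k\|_{L^2(\omega)}\to0$, Duhamel's formula shows that the initial data $\tilde v_k$ violate \eqref{e:obs-evol} for every $T$. \qed

\section{Prescribing a semiclassical measure}\label{s:prescribe}

\subsection{Reduction to a density statement}\label{ss:baire}
Let $\lambda_j(V)$ be the eigenvalues of $H_V$, counted with multiplicity. Fix an index $j$, finitely many $P_i\in\Psi^0$, numbers $c_i$, and $\eps>0$. Consider the condition
\begin{equation}\label{e:open}
|\la P_iu,u\ra-c_i|<\eps\quad\text{for all $i$ and all normalized eigenfunctions $u$ of }\lambda_j(V).
\end{equation}
It is open in $V$ for the uniform norm. Indeed, if $V_n\to V$, normalized eigenfunctions of $\lambda_j(V_n)$ have a subsequence converging in $L^2$ to an eigenfunction of $\lambda_j(V)$.

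Choose a sequence $(P_i)$ whose symbols are dense in $\ml{C}^0(S^*\IS^d)$. Given $\mu$ and $n$, let $\ml{U}(\mu,n)\subset\ml{X}^\alpha$ be the open set where \eqref{e:open} holds for some $j\geq n$, with $P_1,\dots,P_n$, $c_i=\int\sigma(P_i)d\mu$ and $\eps=1/n$. If $V\in\bigcap_n\ml{U}(\mu,n)$, then $\mu\in\ml{M}(\infty)$. As $\ml{M}(\infty)$ is closed, a countable dense set of reversible measures is enough. The non-zero odd polynomials are dense in $\ml{X}^\alpha$. So by Baire's theorem, Theorem~\ref{t:limits}(b) follows from the next statement.

\begin{prop}\label{p:plant}
Let $V$ be a non-zero odd polynomial. For a weakly dense set of reversible probability measures $\mu_*$, there are smooth odd potentials $V_k$ with the following properties.
\begin{enumerate}
\item $\|V_k-V\|_{\ml{C}^\alpha}=O(k^{\alpha-1}\log k)$ for $0\leq\alpha\leq1$.
\item If $u_k$ is any normalized eigenfunction for the largest eigenvalue in the $k$-th cluster of $H_{V_k}$, then $(u_k)$ has semiclassical measure $\mu_*$.
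\end{enumerate}
\end{prop}

The proof occupies the rest of this section. The operator $F$ associated with $V$ has principal symbol $iJ$, where for $|\xi|=1$
$$J(x,\xi)=-\frac12\int_0^\pi V(x\cos s+\xi\sin s)\,ds.$$
This function is real analytic, even in $x$ and odd in $\xi$. Its derivative along the geodesic flow is $V$, so $J\not\equiv0$.

\subsection{The measures $\mu_*$}\label{ss:poles}
Take $n\geq d+3$ points $p_1,\dots,p_n$, which we call poles. Let $\Sigma_a$ be the unit sphere of $p_a^\perp$. Define polar coordinates $(r_a,\theta_a)\in(0,\pi)\times\Sigma_a$ by $x=p_a\cos r_a+\theta_a\sin r_a$. Let $\gamma_{a,\theta}$ be the circle leaving $p_a$ in the direction $\theta$, and set
$$J_a(x)=J(x,\nabla r_a(x)),\qquad j_{ab}=J_a-J_b.$$
These are even functions of $x$. We require that:
\begin{itemize}
\item[(P1)] any $d+1$ poles are linearly independent;
\item[(P2)] $V(p_a)\neq0$ for all $a$;
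\item[(P3)] for each $a$, the numbers $J_b(p_a)$, $b\neq a$, are pairwise distinct.
\end{itemize}
Each condition defines a dense open set of configurations. For (P3), note that for $p$ in a dense open set, $J(p,\cdot)$ is odd, analytic and non-zero, so its level sets are nowhere dense.

Let $C_{ab}$ be the great circle through $p_a$ and $p_b$. Let $X_a\subset\Sigma_a$ be the finite symmetric set of directions of the circles $C_{ab}$, $b\neq a$. Put $\Omega=\IS^d\setminus\{\pm p_1,\dots,\pm p_n\}$.

Fix $a$ and $\theta_0\in\Sigma_a$. By (P1) and (P3), all but at most two indices $b\neq a$ satisfy both $p_b\notin\gamma_{a,\theta_0}$ and $J_b(p_a)\neq J(p_a,\theta_0)$. For such $b$, the function $j_{ab}$ is non-zero at $(r,\theta_0)$ for small $r$. Moreover $\gamma_{a,\theta_0}$ meets $\bigcup_{c\neq b}C_{bc}$ in a finite set. By compactness, we can cover each $\Sigma_a$ by finitely many open balls $\ml{B}$ with the following property. For all but at most two indices $b\neq a$, called the \emph{partners} of $\ml{B}$, there is a radius $r$ such that
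\begin{equation}\label{e:witness}
\Gamma(\ml{B},b):=\{x:\ r_a=r,\ \theta_a\in\overline{\ml{B}}\}\ \subset\ \{j_{ab}\neq0\}\setminus\bigcup_{c\neq b}C_{bc}.
\end{equation}
Choose small symmetric closed neighbourhoods $X_a'$ of the sets $X_a$ so that two conditions hold. Each $\theta_b(\Gamma(\ml{B},b))$ is disjoint from $X_b'$. No ball of the cover of $\Sigma_a$, and no non-empty intersection of two of them, is contained in $X_a'$.

Now take smooth even functions $f_a\geq0$ on $\Sigma_a$ that vanish near $X_a$, are positive outside $X_a'$, and satisfy $\sum_a\int f_a^2d\theta=1$. Define
$$\int_G\phi\,d\mu_*=\sum_a\int_{\Sigma_a}\phi(\gamma_{a,\theta})f_a(\theta)^2d\theta.$$
These measures are dense among the reversible probability measures. Indeed, the latter are limits of uniform measures on $n$ pairs $\pm\gamma_a$, with $n$ large. We may take $p_a$ close to $\gamma_a$ and concentrate almost all the mass of $f_a^2$ near two opposite directions.

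Finally, let $\chi_a:\Sigma_a\to[0,1]$ be smooth and even, equal to $1$ on the support of $f_a$ and to $0$ near $X_a$. The subsets
$$G_a=\{\gamma_{a,\theta}:\chi_a(\theta)>0\}$$
of $G$ are pairwise disjoint. We view $f_a$ and $\chi_a$ also as functions of $x$, through $\theta_a$.

\subsection{The perturbation}
We use signed indices $\sigma=(a,\pm)$, with $-\sigma=(a,\mp)$, and set
$$e_\sigma=e^{\pm i\left(\kappa r_a-\frac{(d-1)\pi}4\right)},\quad\xi_\sigma=\pm\nabla r_a,\quad J_\sigma=\pm J_a,\quad\rho_\sigma=\rho_a=\frac{f_a(\theta_a)}{\sqrt{2\pi}\,(\sin r_a)^{\frac{d-1}2}}.$$
Note that $e_\sigma(-x)=(-1)^ke_{-\sigma}(x)$. For $a\neq b$, the functions $\rho_a\rho_b$ and $\chi_a\rho_b^2j_{ab}^2$ are smooth and even, with compact support in $\Omega\setminus C_{ab}$. Choose $\eps>0$ so small that
$$D_a(\theta)=\frac\eps\pi\sum_{b\neq a}\int_0^\pi(\rho_b^2j_{ab}^2)(r,\theta)\,dr$$
is less than $1$ on the support of $\chi_a$. Then choose even functions $w_a\geq0$ in $\ml{C}^\infty_c(\Omega)$, vanishing where $\chi_a=0$, such that
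\begin{equation}\label{e:loop}
\frac4\pi\int_0^\pi(w_aJ_a^2)(r,\theta)\,dr=\chi_a(\theta)(1-D_a(\theta)).
\end{equation}
One can take a function of $\theta_a$ times a bump function of $r_a$ symmetric about $\pi/2$. This works because $\partial_{r}J_a=V$, so that by (P2) and analyticity $J_a$ vanishes on no arc of a meridian.

Define weights by
$$w_{(a,\pm),(b,\pm)}=\frac\eps2\rho_a\rho_b\quad(a\neq b),\qquad w_{(a,\pm),(a,\mp)}=w_a,$$
and $w_{\sigma\tau}=0$ for all other pairs. Set
$$W_k=\frac1i\sum_{\sigma,\tau}w_{\sigma\tau}(J_\sigma-J_\tau)\,e_\sigma\overline{e_\tau},\qquad V_k=V+\frac{\log k}{2\kappa}\,W_k.$$
The symmetry $(\sigma,\tau)\to(\tau,\sigma)$ shows that $W_k$ is real, and $(\sigma,\tau)\to(-\sigma,-\tau)$ shows that it is odd. It is smooth, with $\|W_k\|_{\ml{C}^\alpha}=O(k^\alpha)$, which gives (1).

We have $B_k(V)=O(1)$ and $B_k(W_k)=O(k)$. So \eqref{e:exact} gives, in operator norm,
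\begin{equation}\label{e:dominant}
B_k(V_k)=\log k\,\big(\Pi_k[F,W_k]\Pi_k+o(1)\big).
\end{equation}
We shall prove the following.

\begin{lemm}\label{l:top}
Let $v_k\in\ml{H}_k$ be unit vectors with semiclassical measure $\mu$, and suppose that $\la[F,W_k]v_k,v_k\ra$ tends to a limit $\ell$. Then $\ell\leq1$, and $\ell=1$ implies $\mu=\mu_*$. Moreover, there are unit vectors $v_k\in\ml{H}_k$, defined for all large $k$, for which $\ell=1$.
\end{lemm}

This lemma implies (2). Indeed, by \eqref{e:red2} the vector $\Pi_ku_k$ maximizes the quadratic form of $B_k(V_k)$ up to $O(k^{-1})$. By \eqref{e:dominant} and the lemma, $\la[F,W_k]\Pi_ku_k,\Pi_ku_k\ra\to1$. So every semiclassical measure of a subsequence of $(u_k)$ equals $\mu_*$.

\subsection{The limit of the quadratic form}
Let $v_k$ and $\mu$ be as in the lemma, with $\mu$ viewed on $S^*\IS^d$. After extraction,
$$\la\Oph(q)\,\overline{e_\tau}v_k,\overline{e_\sigma}v_k\ra\longrightarrow\int q\,dm_{\sigma\tau},\qquad q\in\ml{C}^\infty_c(T^*\Omega),$$
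where $(m_{\sigma\tau})$ is a positive semidefinite Hermitian matrix of Radon measures~\cite{GMMP}. The entry $m_{\sigma\sigma}$ is the translate of $\mu$ by $-\xi_\sigma$. By positivity, $m_{\sigma\tau}$ is absolutely continuous with respect to both $m_{\sigma\sigma}$ and $m_{\tau\tau}$. Let $n_{\sigma\tau}$ be the restriction of $m_{\sigma\tau}$ to the zero section. Then $(n_{\sigma\tau})$ is a positive semidefinite matrix of measures on $\Omega$. We claim that
\begin{equation}\label{e:limit}
\ell=\sum_\pm\left(\eps\sum_{a\neq b}\int\rho_a\rho_bj_{ab}^2\,dn_{(a,\pm),(b,\pm)}+4\sum_a\int w_aJ_a^2\,dn_{(a,\pm),(a,\mp)}\right).
\end{equation}

Let $M_{\sigma\tau}$ be the translate of $m_{\sigma\tau}$ by $\xi_\tau$. It is the limit of $q\mapsto\la e_\sigma\overline{e_\tau}\Oph(q)v_k,v_k\ra$, so $M_{\sigma\tau}=M_{-\tau,-\sigma}$. It is absolutely continuous with respect to $\mu$ and is carried by
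\begin{equation}\label{e:resonance}
\{(x,\eta):\ |\eta|=|\eta+\xi_\sigma-\xi_\tau|=1\}.
\end{equation}
As $V$ is a polynomial, $F$ changes the degree of a harmonic by a bounded amount. In $\Pi_k[F,W_k]\Pi_k$ we may therefore replace $F$ by the semiclassical operator $F\chi(\hbar A)$, with $\chi$ as in the proof of Lemma~\ref{l:commutator}. Conjugating it by $e_\sigma\overline{e_\tau}$ gives
\begin{equation}\label{e:limit0}
\ell=\sum_{\sigma,\tau}\int w_{\sigma\tau}(J_\sigma-J_\tau)\big(J(x,\eta+\xi_\sigma-\xi_\tau)-J(x,\eta)\big)\,dM_{\sigma\tau}(x,\eta).
\end{equation}

If $\tau=-\sigma$, the set \eqref{e:resonance} is the graph $\eta=\xi_\tau$. This produces the second sum in \eqref{e:limit}.

Now let $\sigma=(a,+)$ and $\tau=(b,+)$ with $a\neq b$. The case of two minus signs reduces to this one, since $M_{\sigma\tau}=M_{-\tau,-\sigma}$. We show that, away from $C_{ab}$, the measure $M_{\sigma\tau}$ is carried by the two disjoint graphs $\eta=\nabla r_b$ and $\eta=-\nabla r_a$. Since $\mu$ is invariant, it suffices to check that the rest of the set \eqref{e:resonance} meets each geodesic in finitely many points.

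On a geodesic through $p_a$ or $p_b$, one has $\eta=\pm\nabla r_a$ or $\eta=\pm\nabla r_b$. The values $\eta=\nabla r_a$ and $\eta=-\nabla r_b$ satisfy \eqref{e:resonance} only where $\nabla r_a=\nabla r_b$, and hence only on $C_{ab}$. On any other geodesic, \eqref{e:resonance} reads
$$\dot r_a-\dot r_b+1-\nabla r_a\cdot\nabla r_b=0,$$
and the left side is analytic and periodic. A shift by $\pi$ changes the sign of $\dot r_a-\dot r_b$ and preserves $\nabla r_a\cdot\nabla r_b$. If the equation held identically, we would get $\nabla r_a=\nabla r_b$ along the whole geodesic, which would then be $C_{ab}$. So it has finitely many solutions.

The restrictions of $M_{\sigma\tau}$ to the two graphs are $n_{\sigma\tau}$ and $n_{-\tau,-\sigma}$. On both, the last factor in \eqref{e:limit0} equals $J_\sigma-J_\tau$, because $J$ is odd in $\xi$. Summing over all pairs proves \eqref{e:limit}.

\subsection{Proof of Lemma~\ref{l:top}}
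\emph{The upper bound.} Let $\mu_a$ be the restriction of $\mu$ to $G_a$, viewed as a measure on $\Sigma_a$. Put $N_a=\frac{dr_a}{2\pi}\otimes\mu_a$. On $\{\chi_a>0\}$, the measure $n_{(a,+),(a,+)}$ equals $N_a$, and $n_{(a,-),(a,-)}$ is its antipodal image. For $\sigma=(a,\pm)$ and $\tau=(b,\pm)$, positivity gives
\begin{equation}\label{e:CS}
\rho_a\rho_b(n_{\sigma\tau}+n_{\tau\sigma})\leq\chi_a\rho_b^2\,n_{\sigma\sigma}+\chi_b\rho_a^2\,n_{\tau\tau},\qquad n_{\sigma,-\sigma}+n_{-\sigma,\sigma}\leq n_{\sigma\sigma}+n_{-\sigma,-\sigma}.
\end{equation}
In the first inequality, the left side vanishes unless $\chi_a=\chi_b=1$. Insert \eqref{e:CS} in \eqref{e:limit} and use \eqref{e:loop}. Since the sets $G_a$ are disjoint, we obtain
\begin{equation}\label{e:upper}
\ell\leq\sum_a\int\big(\chi_aD_a+\chi_a(1-D_a)\big)d\mu_a=\sum_a\int\chi_a\,d\mu_a\leq1.
\end{equation}

\emph{The bound is attained.} Let $\psi_k=\sum_\sigma\rho_\sigma e_\sigma$. The cross terms oscillate, so $\|\psi_k\|\to1$. We claim that $\|(1-\Pi_k)\psi_k\|\to0$.

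It suffices to treat $f(\theta)(\sin r)^{-(d-1)/2}\cos(\kappa r-\frac{(d-1)\pi}4)$ for even $f$. By density in $L^2$, we may take for $f$ a spherical harmonic of even degree $m$. With $l=m+\frac{d-1}2$ and $C^{(l)}_j$ the Gegenbauer polynomials, the function $f(\theta)(\sin r)^mC^{(l)}_{k-m}(\cos r)$ belongs to $\ml{H}_k$. By Darboux's formula~\cite[Theorem~8.21.8]{Sz}, the function $(\sin r)^lC^{(l)}_{k-m}(\cos r)$, normalized in $L^2(0,\pi)$, equals $\sqrt{2/\pi}\cos(\kappa r-l\pi/2)+o(1)$ locally uniformly. The main term has norm tending to $1$ and is bounded, so the error tends to $0$ in $L^2(0,\pi)$. This proves the claim.

For $v_k=\Pi_k\psi_k/\|\Pi_k\psi_k\|$ we find $\mu=\mu_*$ and $n_{\sigma\tau}=\rho_\sigma\rho_\tau\,dx$, because $\xi_\sigma\neq\xi_\tau$ almost everywhere when $\sigma\neq\tau$. All the inequalities in \eqref{e:CS} and \eqref{e:upper} are then equalities, so $\ell=1$.

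\emph{The case of equality.} Suppose that $\ell=1$. By \eqref{e:upper}, $\mu=\sum_a\mu_a$ and $\mu_a$ is carried by $\{\chi_a=1\}$. The first inequality in \eqref{e:CS} is an equality on $\{j_{ab}\neq0\}$. Where moreover $\chi_a=\chi_b=1$, the vector $(\rho_b,-\rho_a)$ is therefore in the kernel of the corresponding $2\times2$ block of $(n_{\sigma\tau})$. Consequently
\begin{equation}\label{e:balance}
\rho_b^2\,N_a=\rho_a^2\,N_b\qquad\text{on }\Omega\cap\{j_{ab}\neq0\};
\end{equation}
both sides vanish where $\chi_a<1$ or $\chi_b<1$.

On $\{f_a>0\}$ write $\mu_a=h_af_a^2d\theta$, where $h_a$ is a distribution. There $N_a=(h_a\circ\theta_a)\rho_a^2\,dx$. Let $\ml{B}$ be a ball of the cover of $\Sigma_a$, and let $b$ be one of its partners. Near the points of $\Gamma(\ml{B},b)$ where $f_a>0$, equation \eqref{e:balance} says that $h_a\circ\theta_a=h_b\circ\theta_b$. So this distribution is annihilated by the vector field $\nabla r_b$. Now
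$$d\theta_a(\nabla r_b)=-\frac{Z_b(\theta_a)}{\sin r_a\sin r_b},$$
where $Z_b(\theta)$ is the orthogonal projection of $p_b$ onto $T_\theta\Sigma_a$. Hence $Z_bh_a=0$ on $\ml{B}\cap\{f_a>0\}$. There are at least $n-3\geq d$ partners, so by (P1) the fields $Z_b$ span the tangent space. Thus each $h_a$ is a locally constant function on $\{f_a>0\}$.

It follows that $h_b\circ\theta_b$ is a constant $c$ near the connected set $\Gamma(\ml{B},b)$. By \eqref{e:balance}, $\mu_a=cf_a^2d\theta$ on the whole of $\ml{B}$. By the choice of $X_a'$, the constants of two intersecting balls agree. Since $\Sigma_a$ is connected, $\mu_a=c_af_a^2d\theta$ for a single constant $c_a$, and $c_a=c_b$ for all but at most two indices $b$. As $n-2>n/2$, all the $c_a$ are equal. The total mass is $1$, so they equal $1$ and $\mu=\mu_*$. This proves the lemma, and with it Theorem~\ref{t:limits}(b). \qed

\section{Concentration on a prescribed great circle}\label{s:circle}

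For $\alpha>1$, a small perturbation in $\ml{C}^\alpha$ hardly changes $\II(V)$, so we can no longer work at the top of a cluster. We create a local maximum of $\II$ instead, and then separate its eigenfunction from the others of the same energy.

\begin{prop}\label{p:circle}
Let $0\leq\alpha<2$, let $V$ be smooth and odd, and let $\gamma\in G$ be such that $g_V\not\equiv0$ along $\gamma$. There is $C>0$ such that the following holds for all small $\eps>0$. For all large $k$, there are a smooth odd $V_k$ with $\|V_k-V\|_{\ml{C}^\alpha}\leq\eps$ and an eigenvalue in the $k$-th cluster of $H_{V_k}$. Every semiclassical measure of the corresponding normalized eigenfunctions gives mass at least $1-C\eps$ to the $\eps$-neighbourhood of $\{\pm\gamma\}$.
\end{prop}

For fixed $\gamma$, the potentials allowed here are dense in $\ml{X}^\alpha$, since one can add a small linear function vanishing on $\gamma$. Theorem~\ref{t:obs}(b) then follows as in paragraph~\ref{ss:baire}, using multiplication operators $P_i$ and a countable dense set of circles.

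\subsection{A local maximum of the second order average}
Let $w(t)=-\frac12\int_0^\pi\sin s\;g_V(t+s)ds$ along $\gamma$. Its Fourier coefficients are $\hat g_V(m)/(m^2-1)$, so $w\not\equiv0$. Write the points near $\gamma$ as $x=\sqrt{1-|z|^2}\,\gamma(t)+z$, with $z$ orthogonal to the plane of $\gamma$. Take $\zeta\in\ml{C}^\infty_c((-1,1))$ equal to $1$ near $0$, and for small $\delta>0$ put
$$Y(x)=\zeta(|z|/\delta)\;w(t)\cdot z.$$
This function is smooth and odd, and $\|Y\|_{\ml{C}^\alpha}=O(\delta^{1-\alpha})$.

Let $q=\II(V,Y)$, and let $D(\gamma')$ be the distance in $G$ from $\gamma'$ to $\{\pm\gamma\}$. A circle $\gamma'$ spends time $O(\delta/D(\gamma'))$ in $\{|z|\leq\delta\}$, and $\|Y\|_{\ml{C}^1}=O(1)$. So \eqref{e:bracket} gives
$$q(\gamma)=c_0:=\frac1{2\pi}\int_0^{2\pi}|w|^2dt>0,\qquad|q|\leq C\min(1,\delta/D).$$
Let $M=\max q\geq c_0$. Given $\eps<c_0/10$, choose $R$, independent of $\delta$, such that $|q|\leq\eps$ on $\{D\geq R\delta\}$.

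Put $s_0=\delta^{1-\beta}$, where $0<\beta<\min(1,2-\alpha)$, and let $V^s=V+sY$ for $s\in[s_0,2s_0]$. Then $\|sY\|_{\ml{C}^\alpha}\to0$ as $\delta\to0$. On $\{D\leq2R\delta\}$ we have
\begin{equation}\label{e:well}
\II(V^s)=\II(V)(\gamma)+2sq+O(R\delta+s_0^2),
\end{equation}
and the error is $o(s_0)$. Fix $\delta$ so small that this error is at most $\eps s_0$, and that
$$R\delta\leq\eps,\qquad\|2s_0Y\|_{\ml{C}^\alpha}\leq\eps,\qquad\|2s_0\II(Y)\|_\infty\leq\eps/2.$$
Let $m(s)$ be the maximum of $\II(V^s)$ on $\{D\leq2R\delta\}$. By \eqref{e:well}, it strictly exceeds the maximum on $\{R\delta\leq D\leq2R\delta\}$, and
\begin{equation}\label{e:rise}
m(2s_0)-m(s_0)\geq(2M-2\eps)s_0.
\end{equation}

\subsection{A quasi-eigenvalue}
Write the eigenvalues in the $k$-th cluster of $H_{V^s}$, in increasing order, as $E_k+\Lambda_j(s)/(4\kappa^2)$. We construct a continuous function $\Lambda_*$, depending on $k$, such that uniformly in $s$
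\begin{equation}\label{e:quasi}
\Lambda_*(s)=m(s)+o(1),\qquad\min_j|\Lambda_*(s)-\Lambda_j(s)|=O(k^{-d}).
\end{equation}

We use the averaging normal form~\cite{We77,Gu78,Ur85}. There are a unitary $U_s\in\mathrm{Id}+\Psi^{-1}$ and a self-adjoint $P_s'\in\Psi^0$ commuting with $A$, both continuous in $s$, such that
$$U_s^*H_{V^s}U_s=-\Delta+P_s'\quad\text{modulo a bounded family in }\Psi^{-d-2}.$$
It is obtained in finitely many steps. In each one, a self-adjoint term $B\in\Psi^{m}$, $m\leq0$, is replaced by $\overline B$ modulo $\Psi^{m-1}$. This is done by conjugating with the exponential of $\frac14(A^{-1}S+SA^{-1})$, where $S=\frac i{2\pi}\int_0^{2\pi}(t-\pi)B(t)dt$ solves $[A,S]=B-\overline B$.

For a unit vector $v\in\ml{H}_k$, the vector $U_sv=v+O(k^{-1})$ lies within $O(k^{-d-2})$ of $\ml{E}_k$. So \eqref{e:red2} shows that $P_s=4A^2P_s'$ equals $B_k(V^s)+O(k^{-1})$ on $\ml{H}_k$. Hence $P_s$ is bounded and belongs to $\Psi^0$. Testing on beams shows that its principal symbol is $\II(V^s)$. Every eigenvalue of $P_s$ on $\ml{H}_k$ is within $O(k^{-d})$ of some $\Lambda_j(s)$.

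Choose a self-adjoint $\Theta\in\Psi^0$ commuting with $A$ and microsupported in $\{D>R\delta\}$. We take its principal symbol non-negative, and so large on $\{D\geq2R\delta\}$ that $\II(V^s)-\sigma(\Theta)<m(s)$ on $\{D\geq R\delta\}$ for all $s$. Let $\Lambda_*(s)$ be the largest eigenvalue of $P_s-\Theta$ on $\ml{H}_k$, with unit eigenvector $v$. Then $\Lambda_*\to m$ uniformly. For large $k$, the operator $P_s-\Theta-\Lambda_*(s)$ is therefore uniformly elliptic on the microsupport of $\Theta$. It follows that $\Theta v=O(k^{-\infty})$, and so $(P_s-\Lambda_*(s))v=O(k^{-\infty})$. This proves \eqref{e:quasi}.

\subsection{A fast eigenvalue}
Fix a large $k$. By analytic perturbation theory~\cite[Chapter~VII]{Ka}, the continuous functions $\Lambda_j$ are differentiable outside a finite set of parameters. Outside this set,
\begin{equation}\label{e:speed}
\Lambda_j'(s)=4\kappa^2\la Yu,u\ra
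\end{equation}
for \emph{every} normalized eigenfunction $u$ of the corresponding eigenvalue. We claim that $\Lambda_j'(s)\geq2M-3\eps$ for some $j$ and some such $s$.

If not, all the functions $\Lambda_j(s)-(2M-3\eps)s$ are non-increasing. By \eqref{e:rise} and \eqref{e:quasi}, the continuous function $\Lambda_*(s)-(2M-3\eps)s$ increases by at least $\eps s_0/2$ between $s_0$ and $2s_0$. For each intermediate value $y$, let $s(y)$ be the first parameter at which it is reached. Then $s(y)$ increases with $y$. By \eqref{e:quasi}, $y$ is within $O(k^{-d})$ of one of the non-increasing functions at $s(y)$. The values $y$ associated with a given index $j$ therefore lie in an interval of length $O(k^{-d})$. There are $O(k^{d-1})$ indices, so $\eps s_0=O(k^{-1})$. This is false for large $k$, and the claim follows.

Let $s_k$ be such a parameter, and put $V_k=V^{s_k}$. Let $\mu$ be a semiclassical measure of the corresponding eigenfunctions. We may assume that $s_k\to s$. By \eqref{e:speed}, \eqref{e:red3} and Proposition~\ref{p:symbol},
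$$2\int_G\big(q+s\,\II(Y)\big)d\mu\geq2M-3\eps,\qquad\text{so}\qquad\int_Gq\,d\mu\geq M-2\eps.$$
Since $q\leq M$ everywhere and $q\leq\eps$ on $\{D\geq R\delta\}$, we conclude that
$$\mu(\{D\geq R\delta\})\leq\frac{2\eps}{c_0-\eps}.$$
This proves Proposition~\ref{p:circle} and Theorem~\ref{t:obs}(b). \qed

\begin{thebibliography}{99}

\bibitem{GMMP} P.~G\'erard, P.~Markowich, N.~Mauser and F.~Poupaud, \emph{Homogenization limits and Wigner transforms}, Comm. Pure Appl. Math. 50 (1997), 323--379.

\bibitem{Gu78} V.~Guillemin, \emph{Some spectral results for the Laplace operator with potential on the $n$-sphere}, Adv. Math. 27 (1978), 273--286.

\bibitem{Ha10} A.~Hassell, \emph{Ergodic billiards that are not quantum unique ergodic}, Ann. of Math. 171 (2010), 605--618.

\bibitem{HPT} E.~Humbert, Y.~Privat and E.~Tr\'elat, \emph{Geometric and spectral characterization of Zoll manifolds, invariant measures and quantum limits}, arXiv:1811.12717.

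\bibitem{JZ99} D.~Jakobson and S.~Zelditch, \emph{Classical limits of eigenfunctions for some completely integrable systems}, in Emerging applications of number theory, IMA Vol. Math. Appl. 109, Springer, 1999, 329--354.

\bibitem{Ka} T.~Kato, \emph{Perturbation theory for linear operators}, 2nd ed., Springer, 1976.

\bibitem{Le92} G.~Lebeau, \emph{Contr\^ole de l'\'equation de Schr\"odinger}, J. Math. Pures Appl. 71 (1992), 267--291.

\bibitem{Ma08} F.~Maci\`a, \emph{Some remarks on quantum limits on Zoll manifolds}, Comm. Partial Differential Equations 33 (2008), 1137--1146.

\bibitem{MR16} F.~Maci\`a and G.~Rivi\`ere, \emph{Concentration and non-concentration for the Schr\"odinger evolution on Zoll manifolds}, Comm. Math. Phys. 345 (2016), 1019--1054.

\bibitem{MR17} F.~Maci\`a and G.~Rivi\`ere, \emph{Observability and quantum limits for the Schr\"odinger equation on $\IS^d$}, arXiv preprint, February 2017.

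\bibitem{NP14} F.~Nazarov and V.~Peller, \emph{Functions of $n$-tuples of commuting self-adjoint operators}, J. Funct. Anal. 266 (2014), 5398--5428.

\bibitem{Sz} G.~Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{Ur85} A.~Uribe, \emph{Band invariants and closed trajectories on $S^n$}, Adv. Math. 58 (1985), 285--299.

\bibitem{Ve1} S.~Verdasco, \emph{High-energy eigenfunctions of point perturbations of the Laplacian on the spheres $\IS^2$ and $\IS^3$}, arXiv:2601.19701.

\bibitem{Ve2} S.~Verdasco, \emph{Quantum limits of the Laplacian perturbed along a geodesic on $\IS^2$}, arXiv:2606.10847.

\bibitem{We77} A.~Weinstein, \emph{Asymptotics of eigenvalue clusters for the Laplacian plus a potential}, Duke Math. J. 44 (1977), 883--892.

\bibitem{Wi79} H.~Widom, \emph{The Laplace operator with potential on the $2$-sphere}, Adv. Math. 31 (1979), 63--66.

\bibitem{Zw12} M.~Zworski, \emph{Semiclassical analysis}, Grad. Stud. Math. 138, Amer. Math. Soc., 2012.

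\end{thebibliography}

\end{document}
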